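\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openquestion}[theorem]{Open Question}
\newtheorem{program}[theorem]{Program}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\sosn}[1]{\|#1\|_{\mathrm{sos}_{2t},\infty}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Csep}{C_{\mathrm{sep}}}
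\DeclareMathOperator{\sign}{sign}

\title{Agnostic Clustering in Total Variation\\ via Tensor Norms on the Hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Sum-of-squares certificates for moment tensors allow efficient algorithms to beat the
second-moment barrier in Euclidean robust estimation and clustering. For discrete distributions
the relevant error is total variation, and the certificates must hold on the hypercube instead
of the sphere. Kothari and Steinhardt asked which distributions have such certificates, and
whether the certificates lead to better algorithms.

We show that every distribution on $\R^d$ that satisfies Hoeffding's inequality for bounded
test vectors has them. If the subgaussian constant is $\sigma$, then degree-$2t$ sum-of-squares
certifies the $2t$th moments on the hypercube at scale $O(t\sigma\log d)$. No independence,
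isoperimetry or knowledge of the covariance is needed. On the sphere the corresponding bound is
known to be dimension-free. We prove that on the hypercube it cannot be: a factor
$(\log d)^{1/2-1/2t}$ is necessary, even for proofs of degree $d^{\Omega(1)}$.

We then turn hypercube certificates into algorithms. For every $\gamma>0$ and every such
distribution, polynomial time suffices to estimate the mean to $\ell_1$ error
$O(\sigma\eps^{1-\gamma}\log d)$ under an $\eps$ fraction of corruptions, and to cluster a
balanced $k$-mixture at $\ell_1$ separation $O(\sigma k^\gamma\log d)$. This beats the error
$\sigma\sqrt\eps$ once $\eps\le(\log d)^{-2-\gamma}$. Beating it for $\eps\ge10/\log d$ would
solve planted constraint satisfaction problems far below their conjectured threshold.

\section{Introduction}
\label{sec:intro}

Suppose that each of many users contributes a small batch of observations from $\{1,\dots,d\}$,
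and that a few of the users are malicious. We want to learn the underlying distribution or, if
there are several kinds of honest user, one distribution for each kind. The histogram of a batch
is a point in $\R^d$, so these are instances of robust mean estimation and robust clustering.
The error that matters is total variation, which is the $\ell_1$ norm up to a factor of two.

Accordingly, the natural hypothesis on honest data is concentration of \emph{bounded} statistics.
We call a distribution $p$ on $\R^d$ with mean $\mu$ \emph{$\sigma$-subgaussian on the hypercube} if
\begin{equation}
\label{eq:subg}
\E_{x\sim p}\exp\ip{x-\mu,v}\le\exp\big(\sigma^2\|v\|_\infty^2/2\big)\qquad\text{for all }v\in\R^d.
\end{equation}
For histograms this is the conclusion of Hoeffding's inequality. It makes no claim about the
mechanism that produced the batch. With unlimited computation, \eqref{eq:subg} allows us to
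estimate $\mu$ to $\ell_1$ error $O(\sigma\eps\sqrt{\log(1/\eps)})$ when an $\eps$ fraction of
the data is corrupted \cite{SCV18}.

Efficient algorithms come in two kinds. Those that use only a bound on second moments apply to
every distribution satisfying \eqref{eq:subg}, but their error is of order $\sigma\sqrt\eps$
\cite{SCV18}. Those designed for the untrusted batches model of Qiao and Valiant \cite{QV18} do
much better, but they assume that each batch is an i.i.d.\ sample. Chen, Li and Moitra
\cite{CLM20} use this assumption to certify the moments of the multinomial distribution, and
Jain and Orlitsky \cite{JO20} use it to predict the covariance from the mean.

In the Euclidean norm the gap between these two kinds of result has been closed. Kothari and
Steinhardt \cite{KS17} and Hopkins and Li \cite{HL18} showed that sum-of-squares certificates
for higher moments are enough to get past $\sqrt\eps$, and \cite{KS17} found such certificates
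for all Poincar\'e distributions. Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT25} found
them for all subgaussian distributions, and Storozhenko \cite{Sto26} for log-concave ones.
Hopkins and Tiegel \cite{HT26} give certificates with a polynomial loss when only finitely many
moments are bounded. All of these are certificates on the sphere. Kothari and Steinhardt ended
their list of open problems \cite[Open Question~1.8]{KS17} with the case of the hypercube:

\begin{center}
\emph{Which distributions have certifiably bounded moments on the hypercube,\\
and can these certificates beat the second-moment barrier in total variation?}
\end{center}

The Euclidean theory does not answer this question. The proof in \cite{DHPT25} uses Talagrand's
majorizing measure theorem to compare the distribution with one Gaussian. A distribution
satisfying \eqref{eq:subg} can be very far from subgaussian in the Euclidean sense. Already for
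the histogram of an i.i.d.\ batch, every rescaling of the coordinates loses a factor of order
$\sqrt{d/\log d}$ (Section~\ref{sec:subg}).

In this work we show that \eqref{eq:subg} by itself implies certifiability on the hypercube, up
to a factor logarithmic in the dimension. We show that a power of $\log d$ is unavoidable. We
also recover, in the $\ell_1$ norm, the guarantees for robust estimation, list decoding and
clustering that \cite{KS17} obtained in $\ell_2$.

\subsection{Main Results and Applications}

Let $M_{2t}(p)=\E_{x\sim p}(x-\mu)^{\otimes2t}$. Following \cite{KS17}, except that we take a
$2t$th root, define
\[
\sosn{M_{2t}(p)}=\max_{\pE}\big(\pE\ip{M_{2t}(p),v^{\otimes2t}}\big)^{1/2t},
\]
where $\pE$ ranges over degree-$2t$ pseudo-expectations on $\{\pm1\}^d$. This is a semidefinite
program of size $d^{O(t)}$. We say that $p$ is \emph{$(2t,B)$-certifiable around $c$} if the same
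quantity, with $c$ in place of $\mu$, is at most $B$. Our main result is the following.

\begin{theorem}
\label{thm:cert}
Let $p$ be a distribution on $\R^d$ with mean $\mu$ that is $\sigma$-subgaussian on the
hypercube. Let $t\ge1$ and $B=100\,t\,\sigma\log(3d)$. There is a probability vector
$\pi\in\R^d$ such that
\begin{equation}
\label{eq:main}
B^{2t}\sum_{i=1}^d\pi_iv_i^{2t}-\E_{x\sim p}\ip{x-\mu,v}^{2t}
\end{equation}
is a sum of squares of polynomials in $v$. In particular $\sosn{M_{2t}(p)}\le B$. Moreover,
$n\ge d^{2t}/\delta^2$ independent samples from $p$ are $(2t,B)$-certifiable around $\mu$ with
probability at least $1-\delta$.
\end{theorem}

There are two reasons to expect that the logarithm can be removed. For $t=1$ the relaxation is
tight up to a constant, by Nesterov's theorem \cite{Nes98}. On the sphere there is no dependence
on $d$ for any $t$ \cite{DHPT25}. Nevertheless, it cannot be removed, even for fourth moments.

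\begin{theorem}
\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $d$. There are a
distribution $p$ on $\R^d$ that is $\sqrt2$-subgaussian on the hypercube and a pseudo-expectation
$\pE$ on $\{\pm1\}^d$ of degree at least $2d^{1/50}$ with
\[
\big(\pE\ip{M_{2t}(p),v^{\otimes2t}}\big)^{1/2t}\ge c\,(\log d)^{1/2-1/2t}
\qquad\text{for all }1\le t\le d^{1/50}.
\]
\end{theorem}

\paragraph{Robust clustering in $\ell_1$.}
The next theorem answers the second half of the question. It is a statement about deterministic
point sets.

\begin{theorem}
\label{thm:alg}
Let $x_1,\dots,x_n\in\R^d$. Call $I\subseteq[n]$ \emph{good} if the points $(x_j)_{j\in I}$ are
$(2t,B)$-certifiable around their mean $\mu_I$. Given the points and the numerical parameters,
each of the following tasks can be solved in time $(nd)^{O(t)}$.
\begin{enumerate}
\item[(a)] Output at most $2/\alpha$ vectors such that, for every good $I$ with
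$|I|\ge\alpha n$, one of them is within $\ell_1$ distance $30B\alpha^{-1/2t}$ of $\mu_I$.
\item[(b)] If $I$ is good, $|I|\ge(1-\eps)n$ and $\eps\le1/4$, output $\hat\mu$ with
$\|\hat\mu-\mu_I\|_1=O(B\eps^{1-1/2t})$.
\item[(c)] Suppose that $[n]$ is partitioned into good sets $I_1,\dots,I_k$, each of size at
least $\alpha n$, and at most $\eps n$ outliers, where $\eps\le\alpha/8$. Suppose that the means
are pairwise at $\ell_1$ distance at least $\Csep B\alpha^{-1/t}$, where $\Csep\ge350$, and put
$\eta=(4/\Csep)^{2t}$. Up to a permutation of the labels, correctly label all but an $\eta$
fraction of each $I_a$, and output $\hat\mu_1,\dots,\hat\mu_k$ with
$\|\hat\mu_a-\mu_{I_a}\|_1=O\big(B(\eps/\alpha+\eta)^{1-1/2t}\big)$.
\end{enumerate}
\end{theorem}

\paragraph{Applications.}
Theorems~\ref{thm:cert} and~\ref{thm:alg} combine as follows.

\begin{corollary}
\label{cor:stat}
For every $t\ge1$, the following hold with probability at least $0.9$.
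\begin{enumerate}
\item[(i)] Let $p$ be $\sigma$-subgaussian on the hypercube and let $\eps\le1/4$. From
$O(d^{2t}+d/\eps^2)$ samples, an $\eps$ fraction of which have been replaced by an adversary, we
can estimate the mean of $p$ to $\ell_1$ error $O(t\sigma\eps^{1-1/2t}\log(3d))$ in time
$(d/\eps)^{O(t)}$.
\item[(ii)] Consider a mixture of such distributions with weights at least $\alpha$ and means at
pairwise $\ell_1$ distance at least $Ct\sigma\alpha^{-1/t}\log(3d)$, where $C$ is a universal
constant. With $(2d/\alpha)^{O(t)}$ samples and time, and with an $\alpha/20$ fraction of added
outliers, we can correctly label $99\%$ of every component and estimate every mean to $\ell_1$
error $O(t\sigma\log(3d))$.
\end{enumerate}
\end{corollary}

For example, let a batch $(s_1,\dots,s_b)\in[d]^b$ have an arbitrary joint law, and let $q$ be
its expected histogram. Suppose that, for all $f:[d]\to\R$,
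\[
\E\exp\sum_{l=1}^b\big(f(s_l)-\E_qf\big)\le\exp\big(\kappa b\|f\|_\infty^2/2\big).
\]
Then (i) learns $q$ from untrusted batches to total variation error
$O(t\sqrt{\kappa/b}\,\eps^{1-1/2t}\log(3d))$. The algorithm is told nothing about the dependence
within a batch.

The corollary also transfers to other norms. Suppose we are given $A\in\R^{m\times d}$ with
$\|x\|\le\|Ax\|_1\le D\|x\|$, and that $p$ satisfies \eqref{eq:subg} with the dual norm
$\|v\|_*$ in place of $\|v\|_\infty$. Since $\|A^\top v\|_*\le D\|v\|_\infty$, the vector $Ax$
is $D\sigma$-subgaussian on the hypercube. Given an estimate $y$ of $A\mu$, a minimizer of
$\|Ax-y\|_1$ is within $2\|y-A\mu\|_1$ of $\mu$. So the corollary holds for $\|\cdot\|$, with
$D\sigma$ in place of $\sigma$ and $m$ in place of $d$. This covers every $\ell_r$ norm with
$1\le r\le2$, where $D=O(1)$ \cite{JS82}. It also covers the earth mover distance over any
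$d$-point metric space, where $D=O(\log d)$ \cite{Cha02,FRT04}.

\paragraph{Where the barrier remains.}
For any fixed $\gamma>0$, Corollary~\ref{cor:stat} gives error $o(\sigma\sqrt\eps)$ in
polynomial time when $\eps\le(\log d)^{-2-\gamma}$. Our last result is evidence that every
efficient algorithm needs a restriction of this kind. It refers to a noisy planted constraint
satisfaction problem with pairwise uniform planting, defined in Section~\ref{sec:planted}.

\begin{theorem}
\label{thm:reduction}
There are universal constants $\sigma_0$ and $C$ such that the following holds. Let $k\ge3$ be
odd and $\eps=1/k$. Suppose that an algorithm running in time $T$ estimates, with probability
$0.9$, the mean of every distribution on $\R^d$ that is $\sigma_0$-subgaussian on the hypercube
to $\ell_1$ error $0.01\sqrt\eps$, from i.i.d.\ samples contaminated at rate at most $\eps$.
Then the planted problem of arity $k$ with $m=\lceil Ce^{2k}d\rceil$ constraints can be solved
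with probability $0.8$ in time $T\cdot\mathrm{poly}(m)$.
\end{theorem}

For constant $k$, such planted problems are conjectured to require about $d^{3/2}$ constraints,
and there are statistical query and sum-of-squares lower bounds in support of this
\cite{FPV15,KMOW17}. Under that conjecture, no dimension-free rate $o(\sqrt\eps)$ is achievable
in polynomial time. If the conjecture extends to $k\le\frac1{10}\log d$, where $m=O(d^{1.2})$,
then the barrier stands down to $\eps\approx10/\log d$.

\subsection{Proof Sketch and Technical Contributions}

\subsubsection{Sketch of Theorem~\ref{thm:cert}}

Take $\sigma=1$ and $\mu=0$. As in \cite{DHPT25}, we argue by duality and never write down the
certificate. A pseudo-expectation defines a seminorm $N(x)=(\pE\ip{x,v}^{2t})^{1/2t}$, and we
must show that $N(x)$ is small for $x\sim p$. We use two properties of $N$. It is dominated by
the $\ell_1$ norm, and it is smooth, so that martingale increments add in squares. The first
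property alone gives only $N(x)\le\|x\|_1\lesssim\sqrt d$.

Suppose that $\|x\|_1\approx R$. Sample $K$ signed coordinates of $x$, with probabilities
proportional to their magnitudes. This sample has two competing features.
\begin{itemize}
\item It describes $x$ well in the seminorm $N$. By smoothness, the unbiased estimate of $x$
built from it has error about $R/\sqrt K$.
\item It describes $x$ poorly in $\ell_1$. It carries only about $K\log d$ bits, so by
\eqref{eq:subg} the conditional mean $x'$ of $x$ given the sample has
$\|x'\|_1\lesssim\sqrt{K\log d}$.
\end{itemize}
The conditional mean is within a factor of two of the best estimate in every seminorm. So if
$K$ is a small multiple of $R^2/\log d$, then replacing $x$ by $x'$ halves the $\ell_1$ norm and
moves the point by only about $\sqrt{\log d}$ in $N$, whatever the value of $R$. By Jensen's
inequality $x'$ again satisfies \eqref{eq:subg}, with the same constant, so we can repeat the
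step. After $O(\log d)$ rounds the $\ell_1$ norm is small. The rounds form a reverse martingale,
and their total cost is about $\sqrt{\log d}\cdot\sqrt{\log d}$.

The sampling step is Maurey's empirical method \cite{Pis81}. Iterations that pass from one scale
to the next in this way go back to work on duality of entropy numbers \cite{BPST89}. Combining
the two with conditional expectation lets us apply \eqref{eq:subg} only to real test vectors,
while the pseudo-expectation enters only through smoothness.

\subsubsection{Sketch of Theorem~\ref{thm:alg}}

Euclidean sum-of-squares proofs compare a candidate mean $c$ with the true mean $\mu$ by
substituting $v=c-\mu$ into the moment bound. In $\ell_1$ the right test vector is
$\sign(c-\mu)$. It is not a low-degree polynomial in $c$, and it cannot be a variable of the
program because $\mu$ is unknown. We therefore encode each coordinate of $c$ by indicator
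variables over a grid. For every fixed $\mu$, both $\sign(c-\mu)$ and $\|c-\mu\|_1$ are then
\emph{linear} in the variables. We round by the minimum-norm method of Karmalkar, Klivans and
Kothari \cite{KKK19} and Raghavendra and Yau \cite{RY20}.

\subsection{Open Problems}

Our upper and lower bounds do not match. For large constant $t$ they place the exponent of
$\log d$ between roughly $1/2$ and $1$.

\begin{openquestion}
What is the right power of $\log d$ in Theorem~\ref{thm:cert}?
\end{openquestion}

Our proof uses the fact that a vertex of the $\ell_1$ ball has a short description. This fails
for the trace norm, the quantum analogue of total variation.

\begin{openquestion}
If a random matrix is subgaussian against all test matrices of operator norm at most $1$, are
its moments certifiable up to a polylogarithmic factor?
\end{openquestion}

\section{Preliminaries}
\label{sec:prelims}

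\paragraph{Notation.}
Logarithms are natural, $e_1,\dots,e_d$ is the standard basis, and $1/2t$ means $1/(2t)$. In the
formal statements and proofs, $O(\cdot)$ hides universal constants. We identify a finite set of
points with its empirical distribution. As in \cite{KS17}, we treat semidefinite programs as
solvable in polynomial time and do not track numerical precision.

\subsection{Pseudo-expectations and Certificates}

A \emph{pseudo-expectation} of degree $2t$ is a linear functional $\pE$ on polynomials of degree
at most $2t$ with $\pE1=1$ and $\pE q^2\ge0$. It \emph{satisfies} an identity $g=0$ if
$\pE[gq]=0$ whenever $\deg(gq)\le2t$. It is \emph{on the hypercube} if it satisfies $v_i^2=1$
for all $i$.

We write $f\preceq\beta$ if $\pE f\le\beta$ for every degree-$2t$ pseudo-expectation on the
hypercube. By semidefinite duality, this holds exactly when $\beta-f$ is congruent, modulo the
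relations $v_i^2=1$, to a sum of squares of polynomials of degree at most $t$. So $f\preceq\beta$
is a semidefinite constraint on the coefficients of $f$. It implies $f(v)\le\beta$ at every
vertex $v$.

\begin{definition}
A distribution $p$ is \emph{$(2t,B)$-certifiable around $c$} if
$\E_{x\sim p}\ip{x-c,v}^{2t}\preceq B^{2t}$.
\end{definition}

\subsection{Basic Sum-of-Squares Facts}

We use the classical fact that nonnegative univariate polynomials and nonnegative binary forms
are sums of squares. In the next two lemmas, $\pE$ is any linear functional on forms of degree
$2t$ in $v$ that is nonnegative on squares. For $x\in\R^d$ and a random vector $Z$, put
\[
N(x)=\big(\pE\ip{x,v}^{2t}\big)^{1/2t},\qquad\tn Z=\big(\E N(Z)^{2t}\big)^{1/2t}.
\]

\begin{lemma}
\label{lem:seminorm}
For $0\le j\le2t$ we have $|\pE[\ip{x,v}^{2t-j}\ip{y,v}^j]|\le N(x)^{2t-j}N(y)^j$. Consequently
$N$ and $\tn\cdot$ are seminorms, and conditional expectation does not increase $\tn\cdot$.
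\end{lemma}
\begin{proof}
The binary forms $\frac{2t-j}{2t}a^{2t}+\frac j{2t}b^{2t}\pm a^{2t-j}b^j$ are nonnegative, so
they are sums of squares. Substitute $a=\ip{x,v}/(N(x)+\theta)$ and $b=\ip{y,v}/(N(y)+\theta)$,
apply $\pE$, and let $\theta\downarrow0$. The triangle inequality for $N$ follows by expanding
$N(x+y)^{2t}$. The claims about $\tn\cdot$ follow from Minkowski's and Jensen's inequalities.
\end{proof}

The next lemma is the usual smoothness inequality for $L_{2t}$, which remains true for
pseudo-expectations.

\begin{lemma}
\label{lem:smooth}
If $\E[U\mid Y]=0$, then $\tn{Y+U}^2\le\tn Y^2+4t\,\tn U^2$.
\end{lemma}
\begin{proof}
Let $a=\tn Y$ and $b=\tn U$. Expand $\E\pE\ip{Y+U,v}^{2t}$ by the binomial theorem. The term
linear in $U$ vanishes. We bound the others by Lemma~\ref{lem:seminorm} and H\"older's
inequality, and then use the convexity bound $(a-b)^{2t}\ge a^{2t}-2ta^{2t-1}b$:
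\begin{align*}
\tn{Y+U}^{2t}&\le(a+b)^{2t}-2ta^{2t-1}b\\
&\le(a+b)^{2t}+(a-b)^{2t}-a^{2t}
=a^{2t}+2\sum_{j=1}^t\binom{2t}{2j}a^{2t-2j}b^{2j}.
\end{align*}
Since $\binom{2t}{2j}=\binom tj\prod_{i=1}^j\frac{2t-2i+1}{2i-1}\le\binom tj(2t)^j$, the right
side is at most $(a^2+4tb^2)^t$.
\end{proof}

The last lemma collects the facts about point sets that the algorithms need. Part (b) is the
resilience property of \cite{SCV18}.

\begin{lemma}
\label{lem:points}
\begin{enumerate}
\item[(a)] A distribution that is $(2t,B)$-certifiable around $c$ is
$(2t,B+\|c-c'\|_1)$-certifiable around $c'$.
\item[(b)] Let weights $w_j\ge0$ have sum $W$ and satisfy
$\sum_jw_j\ip{x_j-c,v}^{2t}\preceq WB^{2t}$. If $0\le w'_j\le w_j$ and $\sum_jw'_j=W'$, then
$\|\sum_jw'_j(x_j-c)\|_1\le BW^{1/2t}(W')^{1-1/2t}$.
\item[(c)] Let $I$ be $(2t,B)$-certifiable around its mean, and let $I'\subseteq I$ have size at
least $(1-\eta)|I|$, where $\eta\le1/4$. Then
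$\|\mu_{I'}-\mu_I\|_1\le\frac43B\eta^{1-1/2t}$, and $I'$ is $(2t,2B)$-certifiable around
$\mu_{I'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the hypercube $N(e_i)=1$, so $N\le\|\cdot\|_1$, and (a) is the triangle inequality for
$\tn\cdot$. For (b), evaluate the moment bound at a sign vector that attains the $\ell_1$ norm,
and apply H\"older's inequality. For (c), the sums of $x_j-\mu_I$ over $I'$ and over
$I\setminus I'$ are negatives of each other, so the first claim follows from (b) applied to
$I\setminus I'$. Dropping squares shows that $I'$ is $(2t,\sqrt{4/3}\,B)$-certifiable around
$\mu_I$. Now use (a) and $\sqrt{4/3}+\frac23<2$.
\end{proof}

\section{Subgaussian Distributions on the Hypercube}
\label{sec:subg}

The basic example is the histogram $x$ of $b$ independent draws from a distribution on $[d]$.
By Hoeffding's lemma it satisfies \eqref{eq:subg} with $\sigma=b^{-1/2}$.

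This example also shows why rescaling does not reduce the problem to the Euclidean case. Take
the uniform distribution on $[d]$, with $d\ge2$. Suppose that \eqref{eq:subg} held with
$\sigma^2\|v\|_\infty^2$ replaced by $\tau^2\sum_i\pi_iv_i^2$, for a probability vector $\pi$.
Some $i$ has $\pi_i\le1/d$, and $x_i=1$ with probability $d^{-b}$. The Chernoff bound then
forces $\tau^2\ge\sigma^2d/(8\log d)$.

Call a random vector \emph{standard} if it has mean zero and is $1$-subgaussian on the hypercube.

\begin{lemma}
\label{lem:subg}
Let $Z$ be standard.
\begin{enumerate}
\item[(a)] $\E[Z\mid S]$ is standard, for any random variable $S$.
\item[(b)] $\|\E[Z\mid A]\|_1^2\le2\log(1/\bP[A])$, for any event $A$ of positive probability.
\item[(c)] $\E\|Z\|_2^{2s}\le(4s)^s$, for every integer $s\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Jensen's inequality. For (b), let $a=\|\E[Z\mid A]\|_1$ and choose $v\in\{\pm1\}^d$
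with $\ip{\E[Z\mid A],v}=a$. Then
$e^{a^2}\le\E[e^{a\ip{Z,v}}\mid A]\le e^{a^2/2}/\bP[A]$.

For (c), Jensen's inequality gives $\|z\|_2^{2s}\le\E_v\ip{z,v}^{2s}$ for uniform
$v\in\{\pm1\}^d$. For each such $v$, integrating the tail bound
$\bP[|\ip{Z,v}|\ge y]\le2e^{-y^2/2}$ gives $\E\ip{Z,v}^{2s}\le2^{s+1}s!\le(4s)^s$.
\end{proof}

\section{Certifying Moments on the Hypercube}
\label{sec:cert}

Put $L=\log(3d)$. Theorem~\ref{thm:cert} will follow by duality from the next proposition.

\begin{proposition}
\label{prop:dual}
Let $\pE$ be a linear functional on forms of degree $2t$ that is nonnegative on squares and
satisfies $\pE v_i^{2t}\le1$ for all $i$. Then $\tn Z\le91tL$ for every standard $Z$.
\end{proposition}

Fix such a functional. By Lemma~\ref{lem:seminorm}, its seminorm satisfies $N\le\|\cdot\|_1$.

\subsection{Halving the $\ell_1$ Norm}

\begin{lemma}
\label{lem:halve}
Let $Z$ be standard, with $\E\|Z\|_1^{2t}\le R^{2t}$ and $R^2\ge16(L+t+1)$. There is a standard
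$Z'$ with
\[
\E\|Z'\|_1^{2t}\le(R/2)^{2t}\qquad\text{and}\qquad\tn Z^2\le\tn{Z'}^2+2^{13}t^2L.
\]
\end{lemma}

\begin{proof}
Let $\lambda=R/(16L)$, so that $\lambda R\ge1$. Let $K=\lceil\lambda\|Z\|_1\rceil$. Then
\begin{equation}
\label{eq:K}
(\E K^t)^{1/t}\le\lambda R+1\le2\lambda R.
\end{equation}
Given $Z$, draw independent vectors $\xi_1,\dots,\xi_K$. Each equals $\sign(Z_i)e_i$ with
probability $\lambda|Z_i|/K$, for $i\in[d]$, and equals $0$ with the remaining probability.
Define
\[
S=\xi_1+\dots+\xi_K\in\mathbb Z^d,\qquad Z'=\E[Z\mid S].
\]
We have $\|S\|_1\le K$ and $\E[S\mid Z]=\lambda Z$. By Lemma~\ref{lem:subg}(a), $Z'$ is standard.

\medskip\noindent\textbf{The change in $N$ is small.}
Condition on $Z$. Then $S-\lambda Z$ is a sum of $K$ independent mean-zero vectors, each of
$\ell_1$ norm at most $2$. Applying Lemma~\ref{lem:smooth} $K$ times gives
$\E[N(S-\lambda Z)^{2t}\mid Z]\le(16tK)^t$. By \eqref{eq:K},
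\[
\tn{Z-S/\lambda}^2\le\frac{16t\cdot2\lambda R}{\lambda^2}=2^9tL.
\]
Since $Z-Z'=(Z-S/\lambda)-\E[Z-S/\lambda\mid S]$, Lemma~\ref{lem:seminorm} gives
$\tn{Z-Z'}^2\le2^{11}tL$. Also $\E[Z-Z'\mid Z']=0$, so Lemma~\ref{lem:smooth} gives
$\tn Z^2\le\tn{Z'}^2+2^{13}t^2L$.

\medskip\noindent\textbf{The $\ell_1$ norm is halved.}
Let $P(s)=\bP[S=s]$. By Lemma~\ref{lem:subg}(b),
\begin{equation}
\label{eq:info}
\|Z'\|_1^2\le2\log\big(1/P(S)\big).
\end{equation}
We compare $P$ with the weight $Q(s)=(3d)^{-\|s\|_1}$, whose total mass is
\[
\sum_{s\in\mathbb Z^d}Q(s)=\Big(1+\frac2{3d-1}\Big)^d\le e.
\]
Thus $\E[Q(S)/P(S)]\le e$. Let $Y=\max\{0,\log(Q(S)/P(S))-1\}$. Markov's inequality gives
$\bP[Y>y]\le e^{-y}$ for $y\ge0$, and so $(\E Y^t)^{1/t}\le t$. By the definition of $Y$, we
have $\log(1/P(S))\le KL+1+Y$. Together with \eqref{eq:K} and \eqref{eq:info}, this yields
\[
\big(\E\|Z'\|_1^{2t}\big)^{1/t}\le2\big((\lambda R+1)L+1+t\big)
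=\frac{R^2}8+2(L+t+1)\le\frac{R^2}4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
By Lemma~\ref{lem:subg}(c) and Cauchy--Schwarz, $\E\|Z\|_1^{2t}\le R^{2t}$ for $R=2\sqrt{td}$.
Apply Lemma~\ref{lem:halve} repeatedly, halving $R$ each time, until $R^2<16(L+t+1)$. This takes
at most $\log_4d\le L$ steps. Since $N\le\|\cdot\|_1$, the final vector $Z^*$ satisfies
$\tn{Z^*}^2\le16(L+t+1)\le48t^2L^2$. Therefore
\[
\tn Z^2\le48t^2L^2+L\cdot2^{13}t^2L\le(91tL)^2.\qedhere
\]
\end{proof}

\begin{remark}
If $\|Z\|_1\le R$ to begin with, only $O(\log(2+R))$ steps are needed. For batches of size $b$
with $\sigma\ge b^{-1/2}$, the bound in Theorem~\ref{thm:cert} therefore improves to
$O\big(t\sigma\sqrt{\log(3d)\log(2b)}\big)$.
\end{remark}

\subsection{Proving Theorem~\ref{thm:cert}}

Let $Z=(x-\mu)/\sigma$ for $x\sim p$. Put $M(v)=\E\ip{Z,v}^{2t}$ and $B_0=91tL$.

As $\pi$ ranges over probability vectors, the forms $B_0^{2t}\sum_i\pi_iv_i^{2t}-M(v)$ make up
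a compact convex set. The sums of squares make up a closed convex cone. If the two were
disjoint, separation would give a functional $\pE$, nonnegative on squares, with
$\pE M>B_0^{2t}\max_i\pE v_i^{2t}$. After multiplying $\pE$ by a positive number, we would have
$\pE M>B_0^{2t}$ and $\max_i\pE v_i^{2t}\le1$. This contradicts Proposition~\ref{prop:dual}.
So \eqref{eq:main} is a sum of squares for some $\pi$, even with $\sigma B_0$ in place of $B$.
In particular $M\preceq B_0^{2t}$.

\paragraph{Finite-sample concentration.}
Let $Z_1,\dots,Z_n$ be independent copies of $Z$, and let
$H=\frac1n\sum_jZ_j^{\otimes2t}-\E Z^{\otimes2t}$. Write $\|H\|_1$ for the sum of the absolute
values of its $d^{2t}$ entries. By Cauchy--Schwarz and Lemma~\ref{lem:subg}(c),
\[
\E\|H\|_1\le d^t\big(\E\|H\|_F^2\big)^{1/2}\le d^t\big(\E\|Z\|_2^{4t}/n\big)^{1/2}\le\delta(8t)^t.
\]
So $\|H\|_1\le(8t)^t$ with probability at least $1-\delta$. A monomial of degree $2t$ is a
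product $ab$ of two monomials of degree $t$, and $1\pm ab=\frac12(a\pm b)^2$ on the hypercube.
Hence $\ip{H,v^{\otimes2t}}\preceq\|H\|_1$, and
\[
\frac1n\sum_j\ip{Z_j,v}^{2t}\preceq B_0^{2t}+(8t)^t\le(100tL)^{2t}.
\]
This completes the proof of Theorem~\ref{thm:cert}.\qed

\section{Robust Clustering}
\label{sec:alg}

We first prove part (a) of Theorem~\ref{thm:alg}, and then derive parts (b) and (c) from it.

\subsection{The Relaxation}

Put $m=\alpha n$. For each coordinate $i$, define the grid
\[
A_i=\{x_{j,i}+lB/d:\ j\in[n],\ l\in\mathbb Z,\ |l|\le d\}.
\]
There is a variable $w_j$ for each point, indicating whether the point is selected. There is a
variable $z_{i,a}$ for each $a\in A_i$, indicating whether the $i$th coordinate of the center
equals $a$. We also use formal parameters $\tau_{i,a}$, which represent the sign of the $i$th
coordinate of the test vector when the $i$th coordinate of the center is $a$. Define
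\[
\ell_j(\tau,z)=\sum_{i=1}^d\sum_{a\in A_i}\tau_{i,a}\,(x_{j,i}-a)\,z_{i,a}.
\]

\begin{program}
\label{prog}
Minimize $\|u\|_2$, where $u_j=\pE w_j$, over pseudo-expectations $\pE$ of degree $2t+2$ in
$(w,z)$ such that:
\begin{enumerate}
\item $\pE$ satisfies $w_j^2=w_j$, $z_{i,a}^2=z_{i,a}$, $z_{i,a}z_{i,a'}=0$ for $a\ne a'$, and
$\sum_az_{i,a}=1$;
\item $\sum_ju_j=m$;
\item $\sum_j\pE[w_j\ell_j(\tau,z)^{2t}]\preceq m(2B)^{2t}$, as a polynomial on the hypercube in
the variables $\tau$.
\end{enumerate}
\end{program}

The coefficients of the polynomial in the third constraint are linear in $\pE$. So this is a
semidefinite program of size $(nd)^{O(t)}$.

\begin{lemma}
\label{lem:feasible}
If $I$ is good and $|I|\ge m$, then Program~\ref{prog} is feasible, and its optimum satisfies
$\frac1m\sum_{j\in I}u_j\ge|I|/n$.
\end{lemma}
\begin{proof}
By convexity, the moment bound for $I$ holds at every $v\in[-1,1]^d$, and in particular at
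$e_i$. So for each $i$ some $j\in I$ has $|x_{j,i}-\mu_{I,i}|\le B$. Hence there is
$c\in\prod_iA_i$ with $\|c-\mu_I\|_1\le B$. By Lemma~\ref{lem:points}(a), $I$ is
$(2t,2B)$-certifiable around $c$.

Consider the following actual distribution. The variables $z$ encode $c$. For $j\in I$ the
$w_j$ are independent bits of mean $m/|I|$, and for $j\notin I$ they are zero. The polynomial in
the third constraint is then $\frac m{|I|}\sum_{j\in I}\ip{x_j-c,v}^{2t}$, with
$v_i=\tau_{i,c_i}$. So all of the constraints hold.

The feasible set is convex and contains a point with $u^I=\frac m{|I|}\mathbf1_I$. The minimizer
$u$ therefore satisfies $\ip{u,u^I}\ge\|u\|_2^2\ge m^2/n$, which is the claim.
\end{proof}

\subsection{Proving Theorem~\ref{thm:alg}(a) via Conditioning}

If the program is infeasible, output the empty list. Otherwise let $\pE$ be optimal, and ignore
the indices with $u_j=0$. For the other indices, $\pE_j[f]=\pE[w_jf]/u_j$ is a
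pseudo-expectation of degree $2t$. Define $\hat\mu_j\in\R^d$ by
$\hat\mu_{j,i}=\sum_aa\,\pE_jz_{i,a}$.

\begin{lemma}
\label{lem:round}
If $I$ is good and $|I|\ge m$, then
$\sum_{j\in I}u_j\|\hat\mu_j-\mu_I\|_1^{2t}\le|I|(4B)^{2t}$.
\end{lemma}
\begin{proof}
Write $\mu=\mu_I$. Fix $\tau_{i,a}=1$ if $a\ge\mu_i$, and $\tau_{i,a}=-1$ otherwise. Consider
the following linear polynomials in $z$:
\[
v_i=\sum_a\tau_{i,a}z_{i,a},\qquad y_j=\ip{x_j-\mu,v},\qquad
\Delta=\sum_{i,a}|a-\mu_i|\,z_{i,a}.
\]
For every $j$ we have the identity $\Delta=y_j-\ell_j$.

The first constraint of the program implies $v_i^2=1$. So $\pE$ induces a pseudo-expectation on
the hypercube in $v$. Since $I$ is good, $\sum_{j\in I}\pE y_j^{2t}\le|I|B^{2t}$. The third
constraint, evaluated at our $\tau$, gives $\sum_j\pE[w_j\ell_j^{2t}]\le m(2B)^{2t}$, and each
term of this sum is nonnegative.

The binary form $2^{2t-1}(y^{2t}+\ell^{2t})-(y-\ell)^{2t}$ is a sum of squares. Both $w_j$ and
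$1-w_j$ equal their own squares. Therefore
\[
\sum_{j\in I}\pE[w_j\Delta^{2t}]
\le2^{2t-1}\sum_{j\in I}\Big(\pE y_j^{2t}+\pE[w_j\ell_j^{2t}]\Big)\le|I|(4B)^{2t}.
\]

For each $i$, the numbers $\pE_jz_{i,a}$ are nonnegative and sum to $1$. So
$\|\hat\mu_j-\mu\|_1\le\pE_j\Delta$. Finally $(\pE_j\Delta)^{2t}\le\pE_j\Delta^{2t}$, because
$s^{2t}$ minus any of its tangent lines is a sum of squares in $s$.
\end{proof}

Let $\nu=u/m$, which is a probability vector, and let $r=4B(2/\alpha)^{1/2t}$. Fix a good set
$I$ with $|I|\ge m$. By Lemma~\ref{lem:round} and Markov's inequality, the indices $j\in I$ with
$\|\hat\mu_j-\mu_I\|_1>r$ have $\nu$-mass at most $|I|/(2n)$. With Lemma~\ref{lem:feasible},
this gives
\begin{equation}
\label{eq:mass}
\nu\{j:\|\hat\mu_j-\mu_I\|_1\le r\}\ge\alpha/2.
\end{equation}

Call $\hat\mu_j$ \emph{popular} if $\nu\{l:\|\hat\mu_l-\hat\mu_j\|_1\le2r\}\ge\alpha/2$. Output
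a maximal family of popular vectors at pairwise distances greater than $4r$. The balls of radius
$2r$ around them are disjoint, so the family has at most $2/\alpha$ members. By \eqref{eq:mass},
some popular vector is within $r$ of $\mu_I$. By maximality, some output is within
$5r\le30B\alpha^{-1/2t}$ of $\mu_I$. This proves part (a).\qed

\subsection{Proving Theorem~\ref{thm:alg}(b) via Reweighting}

Say that a center $c$ \emph{passes the $(W,B')$-test} if there is $w\in[0,1]^n$ with
\[
\sum_jw_j=W\qquad\text{and}\qquad\sum_jw_j\ip{x_j-c,v}^{2t}\preceq W(B')^{2t}.
\]
For fixed $c$ this is a semidefinite program. If $I$ is good, $|I|\ge W$ and
$\|c-\mu_I\|_1\le B'-B$, then by Lemma~\ref{lem:points}(a) the center $c$ passes with the
weights $w^I=\frac W{|I|}\mathbf1_I$.

Run part (a) with $\alpha=3/4$, and put $W=(1-\eps)n$. Some member of the list is within $35B$
of $\mu_I$, so it passes the $(W,36B)$-test. Take any member $c$ that passes, with weights $w$,
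and output $\hat\mu=\frac1W\sum_jw_jx_j$.

Let $o_j=\min(w_j,w^I_j)$ and $W'=W-\sum_jo_j$. Since $\sum_jo_j\ge2W-n$, we have
$W'\le\eps n\le\frac43\eps W\le W/3$. By Lemma~\ref{lem:points}(b), the mean under the weights
$o$ is within $O(B)$ of both $c$ and $\mu_I$. So $\|c-\mu_I\|_1=O(B)$. Now write
\[
W(\hat\mu-\mu_I)=\sum_j(w_j-o_j)(x_j-c)-\sum_j(w^I_j-o_j)(x_j-\mu_I)+W'(c-\mu_I).
\]
By Lemma~\ref{lem:points}(b), each of the two sums has $\ell_1$ norm $O(BW\eps^{1-1/2t})$. The
last term has norm $O(BW\eps)$. This proves part (b).\qed

\subsection{Proving Theorem~\ref{thm:alg}(c) for Separated Clusters}

Write $\mu_a=\mu_{I_a}$, $\Gamma=\Csep B\alpha^{-1/t}$ and $\rho=35B\alpha^{-1/t}\le\Gamma/10$.

\paragraph{One center per cluster.}
Run part (a), and keep the centers that pass the $(\alpha n,31B\alpha^{-1/2t})$-test. For every
$a$, some center within $30B\alpha^{-1/2t}\le\rho$ of $\mu_a$ is kept.

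Conversely, let $c$ be kept, with weights $w$. The outliers carry weight at most $\alpha n/8$,
so some $I_a$ carries weight at least $\frac78\alpha|I_a|$. Apply Lemma~\ref{lem:points}(b) to
the restriction of $w$ to $I_a$, once as a part of $w$ and once as a part of $\mathbf1_{I_a}$.
This gives
\[
\|c-\mu_a\|_1\le\big(31B\alpha^{-1/2t}+B\big)\Big(\frac8{7\alpha}\Big)^{1/2t}\le\rho.
\]
So a maximal family of kept centers at pairwise distances greater than $2\rho$ contains exactly
one center $c_a$ for each cluster, and $\|c_a-\mu_a\|_1\le\rho$.

\paragraph{Labeling the points.}
We use Scheff\'e tests \cite{DL01}. Let $v_{ab}=\sign(c_a-c_b)\in\{-1,0,1\}^d$. Give a point $x$
the label $a$ if
\[
\Big\langle x-\frac{c_a+c_b}2,\,v_{ab}\Big\rangle>0\qquad\text{for all }b\ne a.
\]
Since $v_{ba}=-v_{ab}$, no point receives two labels. At $x=\mu_a$ the left side is at least
$\frac12\|c_a-c_b\|_1-\rho\ge\Gamma/2-2\rho\ge\Gamma/4$. By Markov's inequality and
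$k\le1/\alpha$, the fraction of $I_a$ that does not receive the label $a$ is at most
$k(4B/\Gamma)^{2t}\le\alpha\eta$.

\paragraph{Refining the means.}
Let $P_a$ be the set of points with label $a$, and let $I'_a=I_a\cap P_a$. Note that
$\eta\le1/16$. By Lemma~\ref{lem:points}(c), $I'_a$ is $(2t,2B)$-certifiable around its mean,
and this mean is within $O(B\eta^{1-1/2t})$ of $\mu_a$. The set $P_a\setminus I'_a$ has at most
$(\eps+\alpha\eta)n$ points. This is at most an $(\eps/\alpha+\eta)/(1-\eta)\le1/5$ fraction of
$P_a$. Applying part (b) to each $P_a$ proves part (c).\qed

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
Let $B=100t\sigma\log(3d)$. By Lemma~\ref{lem:subg}(c), the mean of $n$ clean samples has
expected $\ell_1$ distance at most $2\sigma\sqrt{d/n}$ from $\mu$.

For (i), use Theorem~\ref{thm:cert}, Markov's inequality and Lemma~\ref{lem:points}(a). With
probability $0.9$, the mean of the clean sample is within $\eps\sigma$ of $\mu$, and the sample
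is $(2t,2B)$-certifiable around that mean. Apply Lemma~\ref{lem:points}(c) to the points that
the adversary left unchanged, and then apply Theorem~\ref{thm:alg}(b).

For (ii), take a union bound over the at most $1/\alpha$ components. With probability $0.9$,
each component supplies at least an $\alpha/2$ fraction of the data, has empirical mean within
$\sigma$ of its true mean, and is $(2t,2B)$-certifiable around its empirical mean. Apply
Theorem~\ref{thm:alg}(c) with $\alpha/2$ and $2B$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

Both lower bounds encode a constraint on $k$ Boolean variables, with indices $i_1,\dots,i_k$ and
signs $b_1,\dots,b_k$, as the point
\begin{equation}
\label{eq:encode}
x=k^{-1/2}\sum_{j=1}^kb_je_{i_j}.
\end{equation}
Once there are $2^{O(k)}d$ random constraints, every actual assignment $v$ makes $\ip{x,v}$ look
like a normalized sum of independent signs. That many constraints are far too few for known
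algorithms to certify this.

\subsection{Proving Theorem~\ref{thm:lower}}

Let $k=2^r-1$ be as large as possible subject to $k\le\frac1{10}\log_2d$, so that
$k=\Theta(\log d)$. Let $m=2^{k+3}d$, which is at most $d^{9/8}$ for large $d$. Fix $k$ disjoint
blocks of $\lfloor d/k\rfloor$ variables each. For every constraint $h\in[m]$ and slot $j\in[k]$,
independently choose a uniform index $i_{h,j}$ in the $j$th block and a uniform sign $b_{h,j}$.
Define $x_h$ by \eqref{eq:encode}, and let $p$ be uniform on the points $\pm x_h$. Its mean is
zero.

\paragraph{The distribution is subgaussian.}
Fix $v\in\{\pm1\}^d$. The patterns $(b_{h,j}v_{i_{h,j}})_{j\le k}$, for $h\in[m]$, are
independent and uniform in $\{\pm1\}^k$. By the Chernoff bound, a given pattern occurs more than
$2m2^{-k}$ times with probability at most $e^{-8d/3}$. So with probability $1-o(1)$ this happens
for no pattern and no $v$. In that case, comparison with $k$ independent signs gives
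\[
\E_{x\sim p}e^{\lambda\ip{x,v}}=1+\E_{x\sim p}\big[\cosh(\lambda\ip{x,v})-1\big]
\le1+2(e^{\lambda^2/2}-1)\le e^{\lambda^2}
\]
for all $\lambda\in\R$ and all vertices $v$. By convexity the bound extends to $[-1,1]^d$, which
is \eqref{eq:subg} with $\sigma=\sqrt2$.

\paragraph{Small sets of constraints expand.}
Let $s_0=\lfloor d^{1/40}/k\rfloor$. Fix $s\le s_0$ constraints and reveal their $ks$ indices in
order. Each index repeats an earlier one with conditional probability at most $2ks/d$. So there
are at least $5s/4$ repetitions with probability at most $(2k^2s^2/d)^{5s/4}$. Summing over all
sets of at most $s_0$ constraints gives at most
\[
\sum_{s\ge1}\Big(d^{9/8}\big(2d^{-19/20}\big)^{5/4}\Big)^s
=\sum_{s\ge1}\big(2^{5/4}d^{-1/16}\big)^s=o(1).
\]
Fix an outcome for which $p$ is subgaussian and every set of $s\le s_0$ constraints has fewer
than $5s/4$ repetitions.

\paragraph{The pseudo-expectation.}
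We use the construction of Grigoriev, Schoenebeck and Tulsiani \cite{Gri01,Sch08,Tul09}. We
include the details because the arity grows with $d$.

Identify the slots with the nonzero elements of $\mathbb F_2^r$. A \emph{check} is a set of
slots that sums to zero. The checks form a vector space over $\mathbb F_2$, and a nonempty check
has at least three slots. Let $\omega=(J_h)_{h\in[m]}$ assign a check to every constraint.
Define:
\begin{itemize}
\item $|\omega|$, the number of nonempty $J_h$;
\item $\partial\omega$, the set of variables that occur an odd number of times among the
$i_{h,j}$ with $j\in J_h$;
\item $b(\omega)=\prod_h\prod_{j\in J_h}b_{h,j}$.
\end{itemize}
Both $\partial$ and $b$ are group homomorphisms.

Suppose that $1\le|\omega|=s\le s_0$. Then $\omega$ uses at least $3s$ slots. A variable that
occurs $g\ge2$ times among them accounts for $g-1\ge g/2$ repetitions. So at least
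$3s-2\cdot\frac54s$ variables occur exactly once, and
\begin{equation}
\label{eq:expand}
|\partial\omega|\ge|\omega|/2\qquad\text{whenever }|\omega|\le s_0.
\end{equation}
In this range $\partial\omega$ is never a singleton. For $s\ge3$ this follows from
\eqref{eq:expand}. For $s=2$ there are at most two repetitions, so $|\partial\omega|\ge2$. For
$s=1$ there are no repetitions, so $|\partial\omega|\ge3$.

Let $D=2\lceil d^{1/50}\rceil$. For large $d$ we have $2k\le D\le s_0/4$. For a set $S$ of at
most $D$ variables, define
\[
\pE\prod_{i\in S}v_i=
\begin{cases}
b(\omega)&\text{if }S=\partial\omega\text{ for some }\omega\text{ with }|\omega|\le2D,\\
0&\text{otherwise.}
\end{cases}
\]
Extend $\pE$ by linearity and the relations $v_i^2=1$. Applying \eqref{eq:expand} to the sum of
two candidates shows that $\omega$ is unique. In particular $\pE1=1$.

For sets $S,S'$ of size at most $D/2$, write $S\sim S'$ if $S\triangle S'=\partial\omega$ for
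some $\omega$ with $|\omega|\le2D$. This relation is transitive. Indeed, the sum of two such
$\omega$ has size at most $4D$ and boundary of size at most $D$, so by \eqref{eq:expand} it has
size at most $2D$. The moment matrix is therefore block diagonal over the equivalence classes.
Within a class with representative $S_0$, its $(S,S')$ entry is $\beta_S\beta_{S'}$, where
$\beta_S=\pE\prod_{i\in S\triangle S_0}v_i$. So the matrix is positive semidefinite, and $\pE$
is a pseudo-expectation of degree $D$.

\paragraph{The value.}
Fix a constraint $h$ and let $y_j=b_{h,j}v_{i_{h,j}}$. Since $D\ge2k$, the restriction of $\pE$
to these $k$ variables is an actual distribution. Under it $\prod_{j\in J}y_j=1$ almost surely,
for every check $J$. Hence $y_j=(-1)^{\ip{a,j}}$ for some $a\in\mathbb F_2^r$, and $\sum_jy_j$
equals either $k$ or $-1$. No singleton is a boundary, so $\pE y_j=0$ for all $j$. It follows
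that the sum equals $k$ with probability $1/(k+1)$. For $2t\le D$ we conclude that
\[
\pE\ip{x_h,v}^{2t}\ge\frac{k^t}{k+1}\ge\frac{k^{t-1}}2.
\]
Averaging over $h$ and taking the $2t$th root proves Theorem~\ref{thm:lower}.\qed

\subsection{Proving Theorem~\ref{thm:reduction}}
\label{sec:planted}

For odd $k\ge3$, let $\eps_0=1/(2k+2)$, and draw $y\in\{\pm1\}^k$ as follows:
\begin{itemize}
\item with probability $\eps_0$, let $y=(1,\dots,1)$;
\item with probability $\frac12-\eps_0$, let $y$ be uniform subject to $\sum_jy_j=-1$;
\item with probability $\frac12$, let $y$ be uniform.
\end{itemize}
This law is exchangeable, with $\E\sum_jy_j=0$ and $\E(\sum_jy_j)^2=k$. So it is pairwise
uniform.

In the \emph{planted problem} there is a hidden assignment $v^*\in\{\pm1\}^d$. Each of $m$
independent constraints consists of independent uniform indices $i_1,\dots,i_k\in[d]$ and the
signs $b_j=y_jv^*_{i_j}$, for a fresh $y$. The goal is to find an assignment that agrees with
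$v^*$ on $95\%$ of the coordinates.

Encode the constraints by \eqref{eq:encode}. Call a constraint an \emph{outlier} if its $y$ came
from the first case, and an \emph{inlier} otherwise. The mean of an inlier is
\[
\mu=-\frac k{2k+1}\cdot\frac{v^*}{d\sqrt k}.
\]

Fix $v\in\{\pm1\}^d$. Let $\zeta_j=v^*_{i_j}v_{i_j}$ and $\theta=\E\zeta_j\in[-1,1]$. For an
inlier,
\[
\ip{x,v}=k^{-1/2}\sum_jy_j(\zeta_j-\theta)+\theta k^{-1/2}\sum_jy_j.
\]
The first sum is $1$-subgaussian given $y$, by Hoeffding's lemma. The second is $\theta$ times
either $-k^{-1/2}$ or a normalized sum of independent signs. So
$\E\exp(\ip{x,v}^2/C_1)\le2$ for a universal constant $C_1\ge1$. The random variable
$\exp(\ip{x,v}^2/C_1)$ is at most $e^k$.

Take $m=\lceil Ce^{2k}d\rceil$ with $C$ large. With probability at least $0.9$, all three of the
following events occur.
\begin{enumerate}
\item The outliers make up at most a $1/k$ fraction of the constraints. This follows from
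Chebyshev's inequality.
\item The empirical mean of the inliers is within $0.01/\sqrt k$ of $\mu$ in $\ell_1$. Indeed
$\|x\|_2^2\le k$, so given the first event the expected distance is at most $\sqrt{2dk/m}$.
\item For all $v\in\{\pm1\}^d$, the average of $\exp(\ip{x,v}^2/C_1)$ over the inliers is at
most $3$. Given the first event, Hoeffding's inequality bounds the failure probability for each
$v$ by $e^{-Cd}$.
\end{enumerate}
By the third event and the standard equivalence between definitions of subgaussianity
\cite[Proposition~2.5.2 and Lemma~2.6.8]{Ver18}, the uniform distribution on the inliers is
$\sigma_0$-subgaussian on the hypercube, for a universal $\sigma_0$.

Sampling the $m$ points with replacement therefore produces a valid input for the estimator,
with contamination rate at most $\eps=1/k$. With probability $0.9$ its output satisfies
$\|\hat\mu-\mu\|_1\le0.02/\sqrt k$. Every coordinate of $\mu$ has magnitude at least
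$3/(7d\sqrt k)$. So $-\sign(\hat\mu)$ differs from $v^*$ on at most a $0.02\cdot\frac73<0.05$
fraction of the coordinates. This proves Theorem~\ref{thm:reduction}.\qed

\begin{thebibliography}{KMOW17}

\bibitem[BPST89]{BPST89} J.~Bourgain, A.~Pajor, S.~Szarek and N.~Tomczak-Jaegermann.
On the duality problem for entropy numbers of operators.
\emph{Geometric Aspects of Functional Analysis}, 1989.

\bibitem[Cha02]{Cha02} M.~Charikar.
Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.

\bibitem[CLM20]{CLM20} S.~Chen, J.~Li and A.~Moitra.
Efficiently learning structured distributions from untrusted batches. \emph{STOC}, 2020.

\bibitem[DHPT25]{DHPT25} I.~Diakonikolas, S.~B.~Hopkins, A.~Pensia and S.~Tiegel.
SoS certifiability of subgaussian distributions and its algorithmic applications.
\emph{STOC}, 2025. arXiv:2410.21194.

\bibitem[DL01]{DL01} L.~Devroye and G.~Lugosi.
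\emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[FPV15]{FPV15} V.~Feldman, W.~Perkins and S.~Vempala.
On the complexity of random satisfiability problems with planted solutions. \emph{STOC}, 2015.

\bibitem[FRT04]{FRT04} J.~Fakcharoenphol, S.~Rao and K.~Talwar.
A tight bound on approximating arbitrary metrics by tree metrics.
\emph{J. Comput. Syst. Sci.}, 2004.

\bibitem[Gri01]{Gri01} D.~Grigoriev.
Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity.
\emph{Theoret. Comput. Sci.}, 2001.

\bibitem[HL18]{HL18} S.~B.~Hopkins and J.~Li.
Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018. arXiv:1711.07454.

\bibitem[HT26]{HT26} S.~B.~Hopkins and S.~Tiegel.
Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and
applications. arXiv:2605.25303, 2026.

\bibitem[JO20]{JO20} A.~Jain and A.~Orlitsky.
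Optimal robust learning of discrete distributions from batches. \emph{ICML}, 2020.

\bibitem[JS82]{JS82} W.~B.~Johnson and G.~Schechtman.
Embedding $\ell_p^m$ into $\ell_1^n$. \emph{Acta Math.}, 1982.

\bibitem[KKK19]{KKK19} S.~Karmalkar, A.~Klivans and P.~K.~Kothari.
List-decodable linear regression. \emph{NeurIPS}, 2019.

\bibitem[KMOW17]{KMOW17} P.~K.~Kothari, R.~Mori, R.~O'Donnell and D.~Witmer.
Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.

\bibitem[KS17]{KS17} P.~K.~Kothari and J.~Steinhardt.
Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.

\bibitem[Nes98]{Nes98} Y.~Nesterov.
Semidefinite relaxation and nonconvex quadratic optimization.
\emph{Optim. Methods Softw.}, 1998.

\bibitem[Pis81]{Pis81} G.~Pisier.
Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.

\bibitem[QV18]{QV18} M.~Qiao and G.~Valiant.
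Learning discrete distributions from untrusted batches. \emph{ITCS}, 2018.

\bibitem[RY20]{RY20} P.~Raghavendra and M.~Yau.
List decodable learning via sum of squares. \emph{SODA}, 2020.

\bibitem[Sch08]{Sch08} G.~Schoenebeck.
Linear level Lasserre lower bounds for certain $k$-CSPs. \emph{FOCS}, 2008.

\bibitem[SCV18]{SCV18} J.~Steinhardt, M.~Charikar and G.~Valiant.
Resilience: a criterion for learning in the presence of arbitrary outliers. \emph{ITCS}, 2018.

\bibitem[Sto26]{Sto26} A.~Storozhenko.
On the SoS certifiability of log-concave distributions. arXiv:2609.30105, 2026.

\bibitem[Tul09]{Tul09} M.~Tulsiani.
CSP gaps and reductions in the Lasserre hierarchy. \emph{STOC}, 2009.

\bibitem[Ver18]{Ver18} R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
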